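# The planar homeomorphism theorem for the $k$-nearest neighbor restricted Delaunay polyhedron: a disproof, a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take $n$ independent points from a density that is continuous and positive on a compact planar domain $S$ with $\mathcal C^2$ boundary. The main theorem of Aaron (2012) asserts that, for Lipschitz densities and an explicit $k$ of order $\ln n$, the Delaunay polyhedron restricted to the $k$-nearest neighbor graph is asymptotically almost surely (a.a.s.) homeomorphic to $S$. We show that this is false as stated: whenever $8\ln n\le k=O(\ln n)$, a range containing Aaron's values, the polyhedron a.a.s. has more holes than $S$. One additional rule repairs it: a Delaunay triangle is kept whenever its longest side is kept. In the same range of $k$, a.a.s. this rule only fills holes, and the result is homeomorphic to $S$. The proof uses three union bounds and one Taylor estimate, and gives the homeomorphism explicitly.

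**Key Words:** Delaunay complex, nearest neighbor graph, support estimation, geometric inference.

## 1 Introduction

Let $\mathcal X_n=\{X_1,\dots,X_n\}$ consist of independent observations with density $f$ and support $S\subset\mathbb R^2$. To recover $S$ together with its topology, Aaron [1] introduced the following estimator.

**Definition 1 (Restricted Delaunay polyhedron).** The complex $\mathcal D_k$ consists of the Delaunay simplices of $\mathcal X_n$ all of whose edges belong to the $k$-nearest neighbor graph. Their union is denoted $D_k$.

Her main theorem [1, Theorem 2] concerns a compact $2$-manifold $S$ with $\mathcal C^2$ boundary, on which $f$ is Lipschitz and bounded away from zero. It asserts that $D_{k_n}$ is a.a.s. homeomorphic to $S$ for
$$k_n=\lceil\lambda\tilde a_2\ln n\rceil,\qquad \lambda>1,\qquad \tilde a_2=8\bigl(1+\varphi^{-1}(1/8)\bigr)\approx12.32,\tag{1}$$
where $\varphi(x)=(1+x)\ln(1+x)-x$.

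That statement cannot be proved, because the probability in question tends to $0$ (Theorem 2 below). We prove instead that its conclusion holds, under weaker hypotheses and for the same $k_n$, once certain holes of $D_{k_n}$ are filled by a rule that uses only the data (Theorem 1).

### 1.1 Earlier topology preserving methods

The argument in [1] passes through the Delaunay complex restricted to $S$. It verifies the closed ball property by a case analysis, applies the theorem of Edelsbrunner and Shah [8], and compares that complex with $\mathcal D_k$ by a second case analysis. The comparison contains an error, which we locate in Section 2.3. Our proof needs none of these three steps. We do keep two ideas from [1]: triangles with circumcenter in $S$ survive the restriction, and two nearby observations are unlikely both to be very close to $\partial S$. The versions we need are proved here.

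Positive results are known for other estimators. Aaron and Bodart [2] prove that the local convex hull is homeomorphic to a sufficiently smooth support. For uniform planar samples and small fixed $\alpha$, Arias-Castro and Rodríguez-Casal [3] show that the edges of the $\alpha$-shape project bijectively onto $\partial S$ with high probability.

Several of our tools are familiar. Polyhedra are studied along normal segments in [3], and through vertical convexity by Attali, Clémot, Dornelas and Lieutier [4]. Pairing an obtuse Delaunay triangle with its longest side is standard in the Morse theory of Delaunay complexes [6, 7]. Looking for a rare configuration in many disjoint windows is the usual way to find defects in nearest neighbor graphs [5].

### 1.2 The corrected estimator

**Definition 2 (Completion).** Start from $\mathcal D_k$. As long as some Delaunay triangle is absent while its longest side is present, add that triangle and its faces. The polyhedron of the final complex is denoted $\widehat D_k$.

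The completion has no additional parameter and does not increase the maximal edge length. If edges were selected by a single length threshold, it would add nothing. It matters here because the nearest neighbor threshold varies from vertex to vertex.

### 1.3 Definitions and notations

An observation $b$ is a *$k$-neighbor* of $a$ if it is one of the $k$ points of $\mathcal X_n\setminus\{a\}$ closest to $a$. The *mutual* graph joins two observations when each is a $k$-neighbor of the other. The *symmetric* graph joins them when at least one is. The definition in [1] does not specify the graph, so we treat both. All our statements and proofs also hold verbatim if $\mathcal D_k$ is reduced to its triangles and their faces.

We write $\mathcal B(x,t)$ for the open disc of center $x$ and radius $t$, and call a region *empty* if it contains no observation. The Delaunay triangles are those with an empty open circumdisc, and they triangulate the convex hull of $\mathcal X_n$. A Delaunay triangle is *central* if its circumcenter lies in $S$.

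A *hole* of a compact planar set is a bounded component of its complement. By Alexander duality [10, Section 3.3], the number of holes of a planar polyhedron equals its first Betti number $b_1$. Finally, "a.a.s." means with probability tending to $1$.

## 2 Topological properties in dimension two

### 2.1 Hypotheses

- **H1:** $S\subset\mathbb R^2$ is a compact $2$-manifold with $\mathcal C^2$ boundary.
- **H2:** The restriction of $f$ to $S$ is continuous and positive.
- **H3:** For some constant $A$ and all large $n$, the integer $k=k_n$ satisfies $8\ln n\le k\le A\ln n$.

The hypotheses of [1, Theorem 2] imply H1 and H2, and every sequence (1) satisfies H3.

### 2.2 The completed polyhedron preserves the topology

**Theorem 1.** *Under H1–H3, the following hold a.a.s.*

1. *$\widehat D_k$ is homeomorphic to $S$, by a map that moves no point farther than $C_0\sqrt{k/n}$, where $C_0$ depends only on $S$ and $f$.*
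2. *$\widehat D_k$ is the union of $D_k$ and some of the holes of $D_k$.*

The idea is to walk into $S$ along a normal to $\partial S$. Whenever the walk crosses a short Delaunay edge, the next triangle is central or is entered through its longest side. So once the walk reaches $\widehat D_k$, it stays there. Near $\partial S$, the polyhedron is therefore the region above the graph of a function. The proof is in Appendices A and B.

### 2.3 The original polyhedron does not

**Theorem 2.** *Under H1–H3, $b_1(D_k)>b_1(S)$ a.a.s. In particular, a.a.s. $D_k$ is neither homeomorphic nor homotopy equivalent to $S$.*

The faulty step in [1] is the exclusion of case a) in its Appendix D.2. There a triangle $X_1X_2X_3$ is missing although its side $X_1X_2$ is present. It is inferred that, up to exchanging $X_1$ and $X_2$, the point $X_3$ is not a $k$-neighbor of $X_1$ whereas $X_2$ is.

This inference fails for both graphs. In the mutual graph, $X_1X_3$ may be missing only because $X_1$ is not a $k$-neighbor of $X_3$. In the symmetric graph, $X_1X_2$ may be present only because $X_1$ is a $k$-neighbor of $X_2$. Appendix C shows that these situations a.a.s. occur somewhere along $\partial S$.

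## 3 Conclusion and perspectives

Under H1–H3, the restricted Delaunay polyhedron a.a.s. has spurious holes, and the longest side rule fills them and restores the topology of $S$. Theorem 2 is asymptotic. It does not say at what sample size the holes become common, so it does not conflict with the small-sample simulations of [1]. Nor does it bear on the inclusion properties and Hausdorff rates stated there. We do not address dimensions $d\ge3$, where it would be interesting to find an analogous completion.

## A Some useful lemmas

Let $g$ be the signed distance to $\partial S$, so that $S=\{g\ge0\}$, and let $\nu$ be the inner unit normal. We use the standard collar of a compact $\mathcal C^2$ curve [9, Section 14.6]. There are $\tau,L>0$ such that $(p,t)\mapsto p+t\nu(p)$ is a bi-Lipschitz $\mathcal C^1$ diffeomorphism from $\partial S\times(-\tau,\tau)$ onto $\{|g|<\tau\}$. On this set $g$ is $\mathcal C^2$, and
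$$g(p+t\nu(p))=t,\qquad \nabla g(p+t\nu(p))=\nu(p),\qquad \|\nabla^2g\|\le L.$$

By Taylor's formula, for $x\in S$ the set $S$ contains half of $\mathcal B(x,t)$, up to an area $O(t^3)$. Write $P(U)=\int_Uf$. Then H2 gives, uniformly in $x\in S$ as $t\to0$,
$$\bigl(\tfrac12-o(1)\bigr)\pi t^2f(x)\le P(\mathcal B(x,t))\le(1+o(1))\,\pi t^2f(x).\tag{2}$$
Put $r=C_0\sqrt{k/n}$, with $C_0$ chosen so that $nP(\mathcal B(x,r/2))\ge4k$ for all $x\in S$ and all large $n$. We assume that $n$ is large enough that $4r<\tau$.

Almost surely the sample is in general position, its pairwise distances are distinct, and no two observations lie on the same normal segment $\{p+t\nu(p):|t|<\tau\}$. We assume this throughout.

**Lemma 1.** *The following hold a.a.s.*

- *(a) Every disc $\mathcal B(x,r)$ with $x\in S$ contains more than $k$ observations. In particular, all edges of $\mathcal D_k$ are shorter than $r$.*
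- *(b) Every central triangle belongs to $\mathcal D_k$.*
- *(c) Distinct observations $a,b$ with $|a-b|<r$ satisfy $g(a)+g(b)>4Lr^2$.*

*Proof.* (a) Cover $S$ by $O(r^{-2})=O(n)$ discs of radius $r/2$ centered in $S$. A binomial variable of mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. So each of these discs has at most $k$ observations with probability at most $e^{-k/2}\le n^{-4}$. Every $\mathcal B(x,r)$ with $x\in S$ contains one of them.

(b) By (a), we need only consider circumradii below $r$. Condition on $X_1,X_2,X_3$, and suppose their circumdisc $B$ has center in $S$ and radius $\rho<r$. Then $B\subset B'=\mathcal B(X_1,2\rho)$, and (2) gives $P(B)/P(B')\ge1/8-o(1)$ uniformly.

If the triangle is Delaunay and $X_2$ is not a $k$-neighbor of $X_1$, then at least $k-1$ of $X_4,\dots,X_n$ fall in $B'$, and none falls in $B$. Conditioning on which of them fall in $B'$ bounds the probability of this event by $(7/8+o(1))^{k-1}$. The probability that $X_2,X_3\in\mathcal B(X_1,2r)$ is $O(r^4)$. The sum over ordered triples is thus at most
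$$O(n^3r^4)\,(7/8+o(1))^{k-1}\le n^{1-8\ln(8/7)+o(1)}\to0,$$
since $\ln(8/7)>1/8$.

(c) The strip $\{0\le g\le4Lr^2\}$ has area $O(r^2)$, and it meets any disc of radius $r$ in area $O(r^3)$. The expected number of offending pairs is therefore $O(n^2r^5)\to0$. □

The rest of this appendix and Appendix B are deterministic, and assume (a)–(c).

**Lemma 2.** *Let $ab$ be a Delaunay edge shorter than $r$, and let $x\in ab$ satisfy $|g(x)|\le2r$. Let $u$ be a unit vector orthogonal to $ab$ with $\langle u,\nabla g(x)\rangle\ge0$. Then there is a Delaunay triangle $abc$ on the side of $ab$ to which $u$ points. This triangle is central or has $ab$ as its longest side.*

*Proof.* Let $m$ be the midpoint of $ab$. We apply Taylor's formula in $\mathcal B(x,2r)$, which lies in the collar. Together with (c), it gives
$$g(m)\ge\frac{g(a)+g(b)}2-\frac{Lr^2}8>Lr^2,\qquad \langle u,\nabla g(m)\rangle\ge-\frac{Lr}2.$$
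Hence
$$g(m+tu)\ge g(m)-\frac{Lrt}2-\frac{Lt^2}2>0\qquad\text{for }0\le t\le r.\tag{3}$$
By (a), the disc $\mathcal B(m+ru,r)$ contains an observation. This observation lies strictly on the $u$ side of the line $ab$, so the triangle $abc$ exists.

Suppose $ab$ is not its longest side. Then the angle at $c$ is acute, so the circumcenter is $m+su$ with $s>0$, and the circumradius exceeds $s$. If $s\ge r$, the empty circumdisc would contain $\mathcal B(m+ru,r)$, which is impossible. So $s<r$, and the triangle is central by (3). □

**Lemma 3.** *The central triangles cover $\{g\ge r\}$ and $\mathcal X_n$.*

*Proof.* Let $g(x)\ge r$. By (a), no empty disc of radius $r$ has $x$ in its closure. The same then holds for larger discs and for half-planes. So $x$ lies in the convex hull of the sample, in a Delaunay triangle of circumradius less than $r$. The circumcenter is within $r$ of $x$, hence in $S$.

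Now let $a$ be an observation with $g(a)<r$, and let $b$ be its nearest neighbor. Then $ab$ is a Delaunay edge shorter than $r$, and it is not the longest side of any triangle. Lemma 2 with $x=a$ gives a central triangle containing $a$. □

## B Proof of Theorem 1

Put $K=\widehat D_k$. Its edges are shorter than $r$, and it contains all central triangles. By Lemma 3,
$$\{g\ge r\}\subset K\subset\{g>-r\}.\tag{4}$$
By Definition 2, *whenever Lemma 2 is applied to an edge of $K$, the resulting triangle belongs to $K$.*

Write $(p,t)$ for $p+t\nu(p)$, and call $N_p=\{(p,t):|t|\le2r\}$ a *fiber*. An edge of $K$ that meets a fiber is not parallel to it, since otherwise its endpoints would lie on one normal segment.

**Step 1: if $(p,t)\in K$ and $-2r\le t<t'\le2r$, then $(p,t')\in K$.** Suppose first that $N_p$ contains no observation. Then $(p,t)$ is interior to a triangle of $K$ or lies in the relative interior of an edge of $K$. In both cases $K$ contains the points of $N_p$ slightly above $(p,t)$; in the second case this follows from Lemma 2. Since this holds at every point of $K\cap N_p$ below height $2r$, and $K$ is closed, the claim follows for $N_p$.

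Only finitely many fibers contain an observation. By Lemma 3, $K$ is a union of edges and triangles. So any $(p,t)\in K$ with $t<2r$ is a limit of points $(p_i,t_i)\in K$ on the other fibers. Then $(p_i,t')\in K$ for large $i$, and hence $(p,t')\in K$.

By Step 1 and (4), there is a function $h:\partial S\to[-r,r]$ such that
$$K\cap N_p=\{(p,t):h(p)\le t\le2r\}.$$

**Step 2: $h$ is continuous.** Let $p_i\to p$ and $h(p_i)\to s$. Since $K$ is closed, $s\ge h(p)$. If $s>h(p)$, all points $(p,t)$ with $h(p)<t<s$ lie in $\partial K$. But $\partial K$ is covered by finitely many edges, each meeting $N_p$ at most once. So $s=h(p)$.

**Step 3: the homeomorphism.** Define $\Phi:S\to K$ to be the identity on $\{g\ge2r\}$, and put
$$\Phi(p,t)=\Bigl(p,\ t+\bigl(1-\tfrac t{2r}\bigr)h(p)\Bigr)\qquad\text{for }0\le t\le2r.$$
On each fiber, $\Phi$ maps $[0,2r]$ affinely onto $[h(p),2r]$. It is thus a continuous bijection between compact sets, hence a homeomorphism. It moves points by at most $r$. This proves part 1.

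**Step 4: only holes are filled.** We show that $\partial K\subset D_k$. Suppose $x\in\partial K\setminus D_k$. Then $|g(x)|\le r$ by (4), and $x$ is not an observation by Lemma 3. So $x$ lies in the relative interior of an edge $ab$ added during the completion.

That edge was added as one of the two shorter sides of a triangle $T\notin\mathcal D_k$, and $T$ is not central by (b). Lemma 2 therefore gives a triangle of $K$ on $ab$ different from $T$. So $x$ is interior to $K$, a contradiction.

It follows that the bounded set $K\setminus D_k=\operatorname{int}(K)\setminus D_k$ is both closed and open in $\mathbb R^2\setminus D_k$. It is therefore a union of holes of $D_k$. □

## C Proof of Theorem 2

By Theorem 1, it suffices to prove that $D_k\ne\widehat D_k$ a.a.s. In that case at least one hole is filled, so $b_1(D_k)>b_1(\widehat D_k)=b_1(S)$. We will find a Delaunay triangle that is missing from $\mathcal D_k$ although its longest side belongs to a triangle of $\mathcal D_k$.

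### C.1 A configuration of five points

Fix $\varepsilon\in(0,1/10)$, to be chosen later in terms of $A$. In a plane with coordinates $(\xi,\eta)$, consider a left cluster near $o_0=(0,0)$ and a right cluster near $o_1=(1,0)$:
$$a=(0,0),\quad z=(0,\varepsilon^2);\qquad b=(1-\varepsilon,\varepsilon^2),\quad c=(1,0),\quad w=(1+\varepsilon,-\varepsilon^2).$$
Let $R=(-1,2)\times[-\varepsilon,\varepsilon)$. These points have four properties.

- **(P1)** Each point is at distance less than $2\varepsilon$ from the point $o_i$ of its cluster. Distances between points of different clusters lie in $(1-2\varepsilon,1+2\varepsilon)$.
- **(P2)** The points $c$ and $w$ are strictly closer to $a$ than to $z$, while $b$ is strictly closer to $z$ than to $a$.
- **(P3)** The side $ac$ is strictly the longest side of $abc$.
- **(P4)** The closed circumdiscs of $abc$ and $acw$ each contain only their own three vertices among the five points. Their intersections with $\{\eta\ge-\varepsilon\}$ lie in $R$.

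The first three are immediate. For (P4), the two discs are $\{Q_-\le0\}$ and $\{Q_+\le0\}$ respectively, where
$$Q_\pm=\xi^2-\xi+\eta^2+\beta_\pm\eta,\qquad \beta_\pm=\frac1\varepsilon\pm(1+\varepsilon^2)\in\Bigl(\frac1{2\varepsilon},\frac2\varepsilon\Bigr).$$
We have $Q_\pm(z)>0$ and $Q_-(w)=Q_+(b)=(\beta_+-\beta_-)\varepsilon^2>0$. In either disc $\beta_\pm\eta\le1/4$, so $\eta<\varepsilon$. If also $\eta\ge-\varepsilon$, then $\xi^2-\xi\le\beta_\pm\varepsilon<2$, so $-1<\xi<2$.

All four properties are stable under small perturbations. Fix disjoint discs inside $R$, centered at the five points and of radius less than $\varepsilon^2$, such that (P1)–(P4) hold for any choice of one point in each. We call them the *small discs*, and keep the names $a,z,b,c,w$ for the chosen points.

### C.2 Placing the configuration at the boundary

For $p\in\partial S$, define $\ell$ by $nf(p)\ell^2=2k/\pi$. Take orthogonal coordinates with unit of length $\ell$, in which $p=(0,-\varepsilon/2)$ and $\nu(p)$ points along the positive $\eta$ axis. As $n\to\infty$,
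$$g/\ell\longrightarrow\eta+\varepsilon/2\quad\text{uniformly on bounded sets and uniformly in }p.\tag{5}$$

In these coordinates put $B_i=\mathcal B(o_i,1)$ and
$$Z=R\cup\bigcup_{i=0,1}\{x:1-4\varepsilon\le|x-o_i|\le1+4\varepsilon\}.$$
The set $Z$ has area $O(\varepsilon)$. Let $\gamma=\operatorname{area}(B_0\cap B_1)/\pi\in(0,1)$ and $j=\lfloor\gamma k\rfloor$. Put $q=k-4$ for the mutual graph and $q=k$ for the symmetric graph.

Let $E_p$ be the event that the numbers of observations are exactly as follows.

| Region | Number of observations |
|---|---|
| each small disc | $1$ |
| the rest of $Z$ | $0$ |
| $(B_0\cap B_1)\setminus Z$ | $j$ |
| $(B_1\setminus B_0)\setminus Z$ | $k-3-j$ |
| $(B_0\setminus B_1)\setminus Z$ | $q-j$ |

These regions are disjoint and lie in the window $W_p=\mathcal B(o_0,3)$.

**Lemma 4.** *For all large $n$ and all $p$, the event $E_p$ implies $D_k\ne\widehat D_k$.*

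*Proof.* By (5), the parts of the two circumdiscs below $\eta=-\varepsilon$ do not meet $S$. The only observations in $R$ are the five points. So $abc$ and $acw$ are Delaunay triangles by (P4).

Rank the other observations by their distance from a point of the right cluster. By (P1) and the definition of $Z$, the first $k-1$ are the two other points of that cluster and the $k-3$ points of $B_1\setminus Z$. The next two are $a$ and $z$, in some order. By (P2),
$$a\text{ is a }k\text{-neighbor of }c\text{ and of }w\text{, but not of }b.$$
Moreover, $c$ and $w$ are $k$-neighbors of each other.

Seen from $a$, the first $q+1$ observations are $z$ and the $q$ points of $B_0\setminus Z$. The next three are $b,c,w$.

- For the mutual graph, $q+4=k$, so $c$ and $w$ are $k$-neighbors of $a$.
- For the symmetric graph, $q=k$, so $b$ is not a $k$-neighbor of $a$.

In both cases $ac$, $aw$ and $cw$ are edges of the graph, and $ab$ is not. Thus $acw\in\mathcal D_k$ and $abc\notin\mathcal D_k$. By (P3), the completion adds $abc$. □

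### C.3 The configuration occurs

Replace the sample for the moment by a Poisson process of intensity $nf$. For a Poisson variable $Y$ of mean $\mu$ and an integer $m\ge1$, the inequalities $m!\le e\sqrt m\,(m/e)^m$ and $\ln x\le x-1$ give
$$\mathbb P(Y=m)\ge\frac1{e\sqrt m}\exp\Bigl(-\frac{(m-\mu)^2}{\mu}\Bigr).\tag{6}$$

By (5) and H2, the mean number of points in each region $U$ of the table is
$$\frac{2k}\pi\Bigl(\operatorname{area}\bigl(U\cap\{\eta\ge-\varepsilon/2\}\bigr)+o(1)\Bigr),$$
uniformly in $p$. In the following estimates of $\mathbb P(E_p)$, implied constants are absolute, $\varepsilon$ is small, and $n$ is large given $\varepsilon$.

Each small disc has mean at least $1$, and $Z$ has mean $O(\varepsilon k)$. So the first two rows of the table hold with probability at least $e^{-O(\varepsilon k)}$.

The discs $B_0$ and $B_1$ are symmetric about $\eta=0$. The means in the last three rows are therefore $\gamma k$, $(1-\gamma)k$ and $(1-\gamma)k$, up to $O(\varepsilon k)$. Each differs from the prescribed count by $O(\varepsilon k)$. By (6) and independence, there is an absolute constant $C_1$ such that
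$$\mathbb P(E_p)\ge(e\sqrt k)^{-3}e^{-C_1\varepsilon k}.$$
Choose $\varepsilon$ so small that also $C_1A\varepsilon<1/4$. Then $\mathbb P(E_p)\ge n^{-1/4}$ for all large $n$ and all $p$.

In the original units, each window contains its point $p$ and has diameter $O(\sqrt{\ln n/n})$. We can therefore choose $\lceil n^{2/5}\rceil$ points $p\in\partial S$ with disjoint windows. The corresponding events are independent, so the probability that none occurs is at most $\exp(-n^{3/20})$.

Finally, the Poisson process conditioned on having $n$ points is distributed as $\mathcal X_n$. By (6), this conditioning event has probability at least $1/(e\sqrt n)$. For the original sample, the probability that none of the chosen events $E_p$ occurs is thus at most
$$e\sqrt n\,\exp(-n^{3/20})\to0.$$
Lemma 4 completes the proof. □
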